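\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\NNT}{\textnormal{\textsc{ReLU-NNT}}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\ER}{\exists\R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Bounded Witnesses and the Complexity of\\ ReLU Network Training on Few Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact training of ReLU networks with real weights on a given
architecture, which may be any directed acyclic graph. We prove that training
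takes polynomial time for every fixed number $m$ of examples and every fixed
number $\omega$ of outputs, whatever the depth, width and input dimension. The
algorithm follows from a structure theorem: all predictions that an
architecture can attain on $m$ examples are attained on subdivisions of graphs
whose size is bounded by a computable function of $m$ and $\omega$. Jiang, Gao
and Cai found bounded witnesses for three restricted classes of binary training
instances. For real weights, no restriction on the data or the biases is
needed. Two lower bounds show that the algorithm is qualitatively optimal.
Training is $\Wone$-hard parameterized by $m$, even with one output, and it is
$\ER$-complete for four examples when the number of outputs is unbounded. With
known results, this classifies training under every combination of the number
of examples, the input dimension and the output dimension.
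\end{abstract}

\section{Introduction}

How hard is it to train a large network on a handful of examples? A wide, fully
connected ReLU network simply memorizes them. A sparse architecture may fail to
do so however large it is, because features meet only in certain places and
outputs compete for the same neurons. Deciding whether it fits the data means
solving a system of polynomial constraints with a real unknown for every arc,
and in general this is $\ER$-complete \citep{akm,bhjmw}.

The hardness proofs in \citep{akm,bhjmw,fh} use training sets that grow with
the instance. For weights in $\{0,1\}$, Jiang, Gao and Cai \citep{jgc} isolated
the contribution of the architecture. They showed that training is $\Wone$-hard
when the numbers of examples, inputs and outputs are all parameters. They also
gave polynomial algorithms for fixed dimensions in three cases: chain-ordered
data, networks without biases, and networks with two inputs. In each case some
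solution uses only boundedly many paths. Their arguments rest on the fact that
a binary neuron computes one of finitely many monotone functions. We ask the
corresponding question for the standard, real-valued model:
\begin{quote}\itshape
If the numbers of examples and outputs are bounded, can a ReLU network make
essential use of an unbounded architecture, and can that architecture be
trained in polynomial time?
\end{quote}

Counting dimensions does not answer this. Linear dependence bounds the number
of parents that one neuron needs, but it bounds neither the depth nor the width
of a solution. Indeed, for leaky ReLUs, three examples and one output can
require arbitrarily many nonlinear neurons (Proposition~\ref{prop:leaky}).

Our main result is that ReLU networks always have bounded witnesses. Whatever
an architecture with $\omega$ outputs can predict on $m$ examples, it can
predict with at most $B(m,\omega)$ working neurons, joined by internally
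disjoint paths that only copy values (Theorem~\ref{thm:witness}). The
predictions are preserved exactly, and the bound depends neither on the input
dimension $\alpha$ nor on the numbers in the data. It follows that training is
polynomial for all fixed $m$ and $\omega$ (Theorem~\ref{thm:alg}).

The proof shows that every large network has a part that can be reprogrammed
more economically. Either it contains a long path that sends nothing sideways,
and then most nonlinearities on the path are redundant. Or it contains a family
of long paths that controls a cut and has enough connections to act as a
register machine. This machine can recompute the values on the cut with a
bounded number of instructions. We find one of these configurations by
compactness. The resulting function $B$ is computable, but we obtain no
explicit estimate for it, so the algorithm is a classification result and not a
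practical method.

The dependence of the exponent on $m$ cannot be removed unless
$\mathrm{FPT}=\Wone$ (Theorem~\ref{thm:w1}). The reduction in \citep{jgc}
forces different signals onto disjoint paths, which real weights can evade by
adding signals and separating them later. Ours uses the order in which a path
of ReLUs discards information. The bound on $\omega$ is needed too: without it,
four examples give $\ER$-completeness (Theorem~\ref{thm:er}).
Table~\ref{tab:results} summarizes the picture.

\begin{table}[t]
\caption{Complexity of exact ReLU training with $m$ examples, $\alpha$ inputs
and $\omega$ outputs. The first three rows cover every subset of
$\{m,\alpha,\omega\}$.}
\label{tab:results}
\centering\small\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Parameter & Lower bound & Upper bound\\
\midrule
$\alpha+\omega$ & $\ER$-hard for $\alpha=\omega=2$ \citep{bhjmw} & $\ER$\\
$m+\alpha$ & $\ER$-hard for $m=4$, $\alpha=3$ (Theorem~\ref{thm:er}) & $\ER$\\
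$m+\omega$, or $m+\alpha+\omega$ & $\Wone$-hard for $\omega=1$ (Theorem~\ref{thm:w1}) & XP (Theorem~\ref{thm:alg})\\
$m+\alpha+\omega+\tw(G)$ & & FPT (Corollary~\ref{cor:types})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Earlier exact algorithms for ReLU training fix the architecture and let the
data grow. They cover one hidden layer \citep{abmm}, hidden neurons of
out-degree one \citep{bgr}, and most recently every fixed architecture with one
output \citep{myr}. If the width may grow, training is NP-hard with two inputs
and one output \citep{fh}. We know of no earlier polynomial algorithm for
arbitrary ReLU architectures and an arbitrary fixed number of examples. For
discrete weights, Doron-Arad \citep{da} gives a pseudo-polynomial algorithm for
two-layer networks and a fixed number of examples. Ganian, Sommer and Sorge
\citep{gss} show that quantized training is fixed-parameter tractable in
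$\alpha+\omega$ plus treewidth. Memorization theorems such as \citep{ysj,vys}
exhibit architectures that fit all data sets of a given size and type, whereas
our architecture is prescribed.

The plan of bounding a witness and then finding it by disjoint-path routing
\citep{fhw} is that of \citep{jgc}. Network coding offers precedents: acyclic
multicast needs boundedly many encoding nodes \citep{lsb}, and linear codes for
a fixed number of pairs over a fixed finite field can be found in polynomial
time \citep{inpry}. Our register programs use the max--min strings of Hanin and
Sellke \citep{hs}. The graph of connections between our infinite paths is a
directed version of the ray graph studied in \citep{bowler}.

\section{Model and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. Scalar
functions, maxima and minima act on vectors entrywise.

\paragraph{Architectures and networks.}
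An \emph{architecture} is a finite simple DAG $G$ with $\alpha$ designated
\emph{inputs}, which have no parents, and $\omega\ge1$ other designated
vertices, the \emph{outputs}, which have no children. The remaining vertices
are \emph{hidden}. Hidden vertices and outputs are \emph{neurons}. We do not
require layers. A \emph{network} on $G$ has a real weight on every arc and a
real bias at every neuron. An output computes the resulting affine function of
its parents, and a hidden vertex applies $\relu(z)=\max(z,0)$ to that function.
The network thus computes a map $N:\R^\alpha\to\R^\omega$.

\medskip\noindent
\textsc{ReLU Neural Network Training} (\NNT)\\
\textit{Instance:} an architecture $G$, examples
$(x^{(1)},y^{(1)}),\dots,(x^{(m)},y^{(m)})\in\mathbb{Q}^\alpha\times\mathbb{Q}^\omega$,
and a rational $\ell\ge0$.\\
\textit{Question:} Does some network $N$ on $G$ satisfy
$\sum_{i=1}^m\|N(x^{(i)})-y^{(i)}\|_2^2\le\ell$?

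\paragraph{Labelings.}
A \emph{clamp} of $z\in\R^m$ is a vector $\max(z,c\one)$ or $\min(z,c\one)$
with $c\in\R$. In particular, $z$ is a clamp of itself. A \emph{labeling}
assigns a vector $a_v\in\R^m$ to each vertex $v$. Let $W_v$ be the span of
$\one$ and the labels of the parents of $v$. The labeling is \emph{feasible} if
$a_t\in W_t$ for every output $t$ and $a_v$ is a clamp of a vector in $W_v$ for
every hidden $v$. Replacing a hidden label $a_v$ by $\lambda a_v+\nu\one$ with
$\lambda\ne0$ preserves feasibility.

\begin{lemma}[Networks and labelings]
\label{lem:label}
Label each input by its values on the $m$ examples. The predictions attainable
by networks on $G$ are exactly the output labels of the feasible labelings with
these input labels.
\end{lemma}

\begin{proof}
The values of a network on the examples form a feasible labeling. Conversely,
take a feasible labeling. Replace each hidden label $\max(z,c\one)$ by
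$\relu(z-c\one)$ and each hidden label $\min(z,c\one)$ by $\relu(c\one-z)$.
This changes none of the spaces $W_v$. Now every hidden label is the ReLU of a
vector in $W_v$, and every output label lies in $W_t$. The coefficients of
these vectors give the weights and biases.
\end{proof}

A vector $z$ \emph{separates} a pair $\{i,j\}\subseteq[m]$ if $z(i)\ne z(j)$. A
vector $y$ is a \emph{function of} $z$ if $z$ separates every pair that $y$
separates. In a feasible labeling, a pair separated by the label of a neuron is
also separated by the label of one of its parents.

\paragraph{Patterns.}
To \emph{suppress} a hidden vertex with exactly one parent $u$ and one child
$w$ is to delete it and add the arc $uw$ if that arc is absent. A
\emph{pattern} of $G$ is an architecture obtained from $G$ by deleting arcs,
deleting hidden vertices and suppressing hidden vertices. It is \emph{proper}
if at least one operation is applied. Equivalently, a pattern has the inputs,
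the outputs and some hidden vertices of $G$, and its arcs are represented by
paths of $G$ whose interiors avoid each other and the vertices of the pattern.

A feasible labeling of a pattern extends to $G$. Undo the operations one by
one, giving a deleted vertex the label $0$ and a suppressed vertex the label of
its parent. Hence $G$ attains all predictions that its patterns attain.

An architecture $H$ with a feasible labeling $a$ is \emph{minimal} if no proper
pattern of $H$ has a feasible labeling that agrees with $a$ on the inputs and
outputs. We number the neurons of $H$ by $1,2,\dots$ so that the outputs come
first and every arc between neurons goes from a larger number to a smaller one.

\begin{lemma}[Minimal architectures]
\label{lem:minimal}
Let $(H,a)$ be minimal.
\begin{enumerate}[label=(\alph*),nosep]
\item Every hidden vertex has a child, and every neuron has at most $m$ parents.
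\item Suppose $H$ has at least $n\ge\omega$ neurons. Keep the neurons in $[n]$
and all arcs into them, and regard their parents outside $[n]$ as inputs. The
resulting labeled architecture is minimal.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A hidden vertex without children can be deleted. Among more than $m$
parents, one has a label in the span of the others, and its arc can be deleted.
(b) Every sequence of operations on the smaller architecture can be performed
on $H$. A feasible labeling of the result with the same input and output labels
extends by $a$, because no vertex outside $[n]$ has a parent in $[n]$.
\end{proof}

\paragraph{Complexity and external tools.}
We use the standard classes FPT, XP and $\Wone$ \citep{cygan} and write $|I|$
for the length of an instance. The class $\ER$ consists of the problems that
reduce in polynomial time to the existential theory of the reals. Real
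solvability of systems of quadratic equations with integer coefficients is
complete for it \citep{ss}. Besides K\"onig's infinity lemma and Menger's
theorem, we use three results.
\begin{itemize}[nosep]
\item Vertex-disjoint paths between $p$ given pairs in an $n$-vertex DAG can be
found, if they exist, in time $n^{O(p)}$ \citep{fhw}. Giving each path private
copies of its ends extends this to internally disjoint paths.
\item Real solvability of $s$ polynomial equations and inequalities of degree
at most $d$ in $p$ variables is decidable in time $(sd)^{O(p)}$ times a
polynomial in the bit length \citep{renegar}.
\item The first-order theory of the reals is decidable \citep{tarski}.
\end{itemize}

\section{Paths and Registers: Two Ways to Reprogram a Network}

\subsection{Paths Without Side Exits Are Short}

\begin{lemma}[Two steps determine the result]
\label{lem:scalar}
Let $t_0\in\R$, and let each of $\varphi_1,\dots,\varphi_n$ have the form
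$t\mapsto\max(t,\theta_i)$ or $t\mapsto\min(t,\theta_i)$. There is a set $K$ of
at most two indices such that every subsequence containing the steps in $K$
sends $t_0$ to the same value as the whole sequence.
\end{lemma}

\begin{proof}
Put $t_i=\varphi_i(t_{i-1})$. If no step changes the value, take $K=\emptyset$.
Otherwise let $p$ be the last step that changes it. By symmetry assume that
step $p$ raises it, so $t_p=\theta_p=t_n$. Let $q$ be the last earlier step
that lowers it, with $q=0$ if there is none, and put
$K=\{p,q\}\setminus\{0\}$. Then $t_q\le t_{q+1}\le\dots\le t_p$, so every
maximum step $i$ with $q<i<p$ has $\theta_i\le t_n$.

In a subsequence containing $K$, the value after step $q$ is at most $t_q$,
since $t_q=\theta_q$ if $q>0$. The value therefore stays at most $t_n$ until
step $p$, which makes it $t_n$. All later steps fix $t_n$.
\end{proof}

Consider a feasible labeling and a path $r_1,\dots,r_n$ of hidden vertices,
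each with exactly one child. Put $a_{r_0}=0$. The label of $r_i$ is a clamp of
$\lambda_ia_{r_{i-1}}+g_i$, where $g_i$ is spanned by $\one$ and the labels of
the parents of $r_i$ off the path. If $\lambda_2,\dots,\lambda_n$ are nonzero,
we can rescale the labels successively so that all $\lambda_i=1$. Let $c_i$ be
the level of the $i$th clamp and let $\sigma_i=g_1+\dots+g_i$. Then
\begin{equation}
\label{eq:path}
a_{r_i}-\sigma_i=\operatorname{op}_i\bigl(a_{r_{i-1}}-\sigma_{i-1},\,T_i\bigr),
\qquad T_i=c_i\one-\sigma_i,\quad \operatorname{op}_i\in\{\max,\min\}.
\end{equation}

\begin{lemma}[Short paths]
\label{lem:path}
In a minimal labeled architecture, a path of hidden vertices that each have
exactly one child has at most $(2m+1)(m+1)$ vertices.
\end{lemma}

\begin{proof}
If $\lambda_i=0$ for some $i\ge2$, the arc $r_{i-1}r_i$ could be deleted. So we
may assume \eqref{eq:path}. Apply Lemma~\ref{lem:scalar} to each of the $m$
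coordinates and let $K$ be the union of the resulting sets. Omit the clamp at
every $r_i$ with $i\notin K$ and recompute the labels along the path. The label
of $r_n$ does not change, so the labeling remains feasible.

The indices outside $K\cup\{1\}$ form at most $2m+1$ intervals. If
$n>(2m+1)(m+1)$, one of them contains a set $I$ of $m+1$ consecutive indices.
Choose a linear dependence $\sum_{i\in I}\mu_ig_i=0$ in which some $\mu_j=1$,
and replace $g_i$ by $(1-\mu_i)g_i$ for $i\in I$. The label at the end of $I$
is unchanged, and $r_j$ now copies $r_{j-1}$. Deleting the other arcs into
$r_j$ and suppressing it contradicts minimality.
\end{proof}

\subsection{Communicating Registers Are Universal}

A \emph{bend} is a map $t\mapsto\lambda t+\mu\max(t,c)+\nu$. These are exactly
the continuous maps that are affine on each side of some point.

\begin{lemma}[Interpolation by bends]
\label{lem:bend}
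If $y\in\R^m$ is a function of $z\in\R^m$, then a composition of at most $m$
bends sends $z$ to $y$.
\end{lemma}

\begin{proof}
Let $\xi_1<\dots<\xi_p$ be the distinct entries of $z$, and let
$\eta_1,\dots,\eta_p$ be the corresponding entries of $y$. After $j$ steps we
will have sent $\xi_1,\dots,\xi_j$ to $\eta_1,\dots,\eta_j$. Moreover, the
images $u_{j+1},\dots,u_p$ of the other entries will be either strictly
increasing and above all of $\eta_1,\dots,\eta_j$, or strictly decreasing and
below all of them. This holds for $j=0$.

By symmetry, consider the increasing case. If $u_{j+1}=\eta_{j+1}$, do nothing.
Otherwise choose $c<u_{j+1}$ above $\eta_1,\dots,\eta_j$. Apply the bend that
is the identity up to $c$ and has slope $s=(\eta_{j+1}-c)/(u_{j+1}-c)$ beyond
$c$. For $i>j$ it sends $u_i$ to $\eta_{j+1}+s(u_i-u_{j+1})$. As $c$ tends to
$u_{j+1}$, we have $|s|\to\infty$, so a suitable $c$ restores the invariant.
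\end{proof}

Let $J$ be a strongly connected digraph on $[k]$. The \emph{$J$-machine} has
registers $z_1,\dots,z_k\in\R^m$. If $k=1$, an instruction applies a bend to
$z_1$. If $k\ge2$, the instructions are
\[
z_i\gets\lambda z_i+\nu\one,\qquad
z_i\gets\text{a clamp of }z_i,\qquad
z_j\gets z_j+\lambda z_i\quad\text{for an arc $ij$ of $J$},
\]
with arbitrary real constants.

\begin{lemma}[Register universality]
\label{lem:machine}
There is a number $M(m,k)$ with the following property. If
$y_1,\dots,y_k\in\R^m$ are functions of $z\in\R^m$, then every $J$-machine with
$k$ registers can transform $(z,0,\dots,0)$ into $(y_1,\dots,y_k)$ in at most
$M(m,k)$ instructions.
\end{lemma}

\begin{proof}
For $k=1$ this is Lemma~\ref{lem:bend}. Let $k\ge2$. For distinct $i,l,j$, the
sequence
\[
z_j\gets z_j-z_l,\quad z_l\gets z_l+\lambda z_i,\quad
z_j\gets z_j+z_l,\quad z_l\gets z_l-\lambda z_i
\]
adds $\lambda z_i$ to $z_j$ and changes nothing else. By induction on distance
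in $J$, we can add a multiple of any register to any other, using a number of
instructions bounded in terms of $k$.

Choose $\beta_2,\dots,\beta_k$ so that $u=y_1+\sum_{j\ge2}\beta_jy_j$ separates
every pair that some $y_j$ separates. This excludes only finitely many affine
hyperplanes. Then $u$ is a function of $z$, and each $y_j$ is a function of
$u$. We can apply a bend to register $1$ by copying it to register $2$,
clamping the copy and combining the two. By Lemma~\ref{lem:bend} we can
therefore put $u$ in register $1$.

Next we put $y_j$ in register $j$, for each $j\ge2$, without changing the other
registers. For an affine function $f$, we can replace $z_j$ by $\max(z_j,f(u))$
or $\min(z_j,f(u))$: subtract $f(u)$, clamp at zero, and add $f(u)$ back. Let
$\xi_1<\dots<\xi_p$ be the distinct entries of $u$ and $\eta_1,\dots,\eta_p$
the corresponding entries of $y_j$. For $i=1,\dots,p$, perform
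\[
z_j\gets\min\Bigl(\max\bigl(z_j,\ \eta_i\one+C(u-\xi_i\one)\bigr),\
\eta_i\one-C(u-\xi_i\one)\Bigr).
\]
This writes $\eta_i$ wherever $u=\xi_i$. For large $C$ it changes no entry
where $u<\xi_i$. After $p\le m$ rounds, $z_j=y_j$. Finally, subtract
$\sum_{j\ge2}\beta_jz_j$ from register $1$.
\end{proof}

\section{Arbitrary Architectures: Bounded Witnesses}

\begin{theorem}[Bounded witness theorem]
\label{thm:witness}
There is a computable function $B$ with the following property. Let $N$ be a
network on an architecture $G$ with $\omega$ outputs, and let
$x^{(1)},\dots,x^{(m)}\in\R^\alpha$. Then $G$ has a pattern $H$ with at most
$B(m,\omega)$ neurons, each with at most $m$ parents, such that some network on
$H$ agrees with $N$ on $x^{(1)},\dots,x^{(m)}$.
\end{theorem}

The theorem reduces to the following statement.

\begin{proposition}
\label{prop:finite}
For fixed $m$ and $\omega$, minimal labeled architectures have a bounded number
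of neurons.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:witness} from Proposition~\ref{prop:finite}]
Among the patterns of $G$ that have a feasible labeling with the input and
output values of $N$, take one with the fewest vertices plus arcs. It is
minimal, so Lemmas~\ref{lem:label} and~\ref{lem:minimal}(a) and the proposition
give everything except computability.

After discarding isolated inputs, there are finitely many architectures with
$n$ neurons and in-degree at most $m$, and each has finitely many patterns. The
existence of a minimal labeled architecture with exactly $n$ neurons is
therefore a first-order sentence about the reals, and so is decidable. Let
$B(m,\omega)$ be the first $n\ge\omega$ for which it is false. By
Lemma~\ref{lem:minimal}(b), it is false for all larger $n$ as well.
\end{proof}

Suppose now that Proposition~\ref{prop:finite} fails for some $m$ and $\omega$.
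The next three subsections derive a contradiction.

\subsection{A Limit Graph and Its Core}

The \emph{trace} of a minimal labeled architecture with $n$ numbered neurons is
the graph induced on $[n]$, with each vertex $v$ colored by the set $E(v)$ of
pairs that $a_v$ separates. For each $n$ there are finitely many traces. By
Lemma~\ref{lem:minimal}(b), restricting a trace to a smaller initial segment
that contains the outputs gives a trace.

K\"onig's lemma yields a colored graph $\Gamma$ on the positive integers whose
restriction to $[n]$ is a trace for every $n\ge\omega$. Its arcs go from larger
to smaller numbers. Each vertex has at most $m$ parents and has a path to an
output, that is, to a vertex of $[\omega]$. The real labels play no part in
this limit and may differ from one initial segment to another.

Let $\partial_n$ be the set of vertices greater than $n$ that have a child in
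$[n]$. It is finite. Call a set of vertices \emph{closed} if it contains all
children of its members.

\begin{lemma}[Core]
\label{lem:core}
There is an infinite closed set $A$ in which every vertex is reachable from all
but finitely many vertices of $A$.
\end{lemma}

\begin{proof}
Let $A_0=V(\Gamma)$. For $i=1,2,\dots$, consider the vertices of $A_{i-1}$ that
do not reach $i$, where $i$ reaches itself. If there are infinitely many, let
them form $A_i$. Otherwise put $A_i=A_{i-1}$. Every $A_i$ is infinite and
closed, so $A=\bigcap_iA_i$ is closed.

For $n\ge\omega$, every infinite closed set meets $\partial_n$, as we see by
following a path from a member greater than $n$ to an output. The sets
$A_i\cap\partial_n$ are thus finite, nonempty and decreasing in $i$. Hence $A$
meets every such $\partial_n$ and is infinite. Finally, if $i\in A$, then $i$
was not removed at step $i$. So only finitely many vertices of
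$A_{i-1}\supseteq A$ fail to reach $i$.
\end{proof}

Let $E^*$ be the set of pairs that lie in $E(v)$ for infinitely many $v\in A$.
Choose $n_0\ge\omega$ such that
\begin{equation}
\label{eq:info}
E(v)\subseteq E^*\qquad\text{for all }v\in A\setminus[n_0].
\end{equation}

\subsection{A Register Machine Inside the Core}

A \emph{barrier} is a finite set $Y\subseteq A\setminus[n_0]$ such that only
finitely many vertices of $A$ have a path to an output that avoids $Y$. The set
$A\cap\partial_{n_0}$ is a barrier, and the empty set is not. Fix a barrier $Y$
of minimum size $k\ge1$. Let $U$ consist of the vertices of $A\setminus Y$ all
of whose paths to outputs meet $Y$. Then $A\setminus U$ is finite, $U\cup Y$
contains no output, and
\begin{equation}
\label{eq:shield}
\text{every child of a vertex of $U$ lies in $U\cup Y$.}
\end{equation}
A \emph{ray} is an infinite path $\cdots\to r_2\to r_1\to r_0$, and $r_0$ is
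its \emph{last vertex}.

\begin{lemma}[Disjoint rays]
\label{lem:rays}
There are disjoint rays $R_1,\dots,R_k$ whose last vertices form $Y$ and whose
other vertices lie in $U$.
\end{lemma}

\begin{proof}
Let $n\ge\max Y$. The paths from $A\cap\partial_n$ to $Y$ lie in a finite
subset of $A\setminus[n_0]$. Every path from $A\setminus[n]$ to $Y$ ends with
one of them. So a subset that meets all of them is a barrier and has at least
$k$ vertices. By Menger's theorem there are $k$ disjoint such paths, and we may
shorten them so that only their first vertices exceed $n$.

For each $n$ there are finitely many of these path systems, and a system for
$n+1$ shortens to one for $n$. K\"onig's lemma gives $k$ disjoint rays in $A$,
each meeting $Y$ exactly in its last vertex. If another vertex of a ray had a
path to an output avoiding $Y$, so would the infinitely many vertices before it
on the ray. This is impossible because $Y$ is a barrier.
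\end{proof}

For $i\ne j$, an \emph{$ij$-jump} is a path from $R_i$ to $R_j$ whose interior
avoids all $k$ rays. When $k=1$, an \emph{ear} is a pair of distinct,
internally disjoint paths with the same ends, one of which is a segment of
$R_1$ while the interior of the other avoids $R_1$. Jumps and ears lie in $A$
because $A$ is closed. A kind of subgraph \emph{recurs} if for every $n$ there
is one with all vertices greater than $n$. Let $J$ be the digraph on $[k]$ with
an arc $ij$ whenever $ij$-jumps recur.

\begin{lemma}[Recurring connections]
\label{lem:recur}
If $k\ge2$, then $J$ is strongly connected. If $k=1$, then ears recur.
\end{lemma}

\begin{proof}
Let $k\ge2$. Choose $n$ so that every jump with all vertices greater than $n$
belongs to an arc of $J$. Given $i\ne j$, take $r\in R_j$ with $r>n$. By
Lemma~\ref{lem:core}, some vertex of $R_i$ has a path to $r$, and all vertices
of this path exceed $n$. Splitting it at its ray vertices gives a walk from $i$
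to $j$ in $J$.

Let $k=1$. Every finite segment of $R_1$ lies in a trace, where its vertices
have the same children as in $\Gamma$. By Lemma~\ref{lem:path}, infinitely many
vertices of $R_1$ have at least two children. Given $n$, choose $r'\in R_1$
with $r'>n$, and then $n'\ge r'$ such that all of $A\setminus[n']$ reaches
$r'$. Choose $r\in R_1\setminus([n']\cup\partial_{n'})$ with a child $u$ other
than its successor on $R_1$. Then $u\in A\setminus[n']$. Start with the arc
$ru$ and follow a path from $u$ to $r'$ until it first meets $R_1$. Together
with a segment of $R_1$, this is an ear whose vertices all exceed $n$.
\end{proof}

\subsection{Reprogramming the Core}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We select a finite part of $\Gamma$, and then simplify a minimal architecture
that contains it.

\emph{The finite part.} By Lemma~\ref{lem:recur}, there are $M(m,k)$ disjoint
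finite intervals of integers, called \emph{slots}, with the following
properties. They lie above all vertices of $A\setminus U$. Each contains a
vertex of every ray. Each contains an $ij$-jump for every arc $ij$ of $J$ if
$k\ge2$, and an ear if $k=1$. Choose an arc $g\to h$ of $R_1$ such that every
ray has a vertex above all slots and below $h$.

For each $e\in E^*$, infinitely many $v\in A$ have $e\in E(v)$. By
Lemma~\ref{lem:core}, one of them, say $v_e$, reaches $g$. Choose $n$ at least
as large as $g$ and all $v_e$. Let $(H,a)$ be a minimal labeled architecture
whose trace is the restriction of $\Gamma$ to $[n]$. We construct a new
labeling $b$ of $H$ that equals $a$ outside $U$.

\emph{Collecting information.} The set $Z=\{v\in A:g\le v\le n\}$ lies in $U$.
Process its vertices in decreasing order. The parents of $v\in Z$ are earlier
vertices of $Z$, neurons outside $A$, or inputs, so their labels under $b$ are
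already defined. Let $b_v$ be a linear combination of these labels that
separates every pair that one of them separates. A generic combination has this
property.

By induction, $b_v$ separates every pair that $a_v$ separates, because $a$
separates such a pair at a parent of $v$. Also, a pair separated under $b$ at a
vertex of $Z$ is separated at all its children in $Z$. The paths from the
vertices $v_e$ to $g$ lie in $Z$, so $b_g$ separates all of $E^*$.

Let $y_i$ be the label under $a$ of the last vertex of $R_i$. By
\eqref{eq:info}, each $y_i$ is a function of $b_g$. Lemma~\ref{lem:machine}
gives a program of at most $M(m,k)$ instructions that transforms
$(b_g,0,\dots,0)$ into $(y_1,\dots,y_k)$.

\emph{Running the program.} Label the vertices of $U\cup Y$ below $g$ in
decreasing order, with $R_i$ holding register $i$. For $i\ge2$, the largest
vertex of $R_i$ below $g$ gets label $0$. By default, every other ray vertex
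copies its predecessor on the ray, and every vertex off the rays gets label
$0$. We depart from the default to execute the instructions, one per slot.
\begin{itemize}[nosep]
\item An affine map or a clamp of $z_i$ is applied at a vertex of $R_i$ in the
slot.
\item For $z_j\gets z_j+\lambda z_i$, the interior of the $ij$-jump copies
$z_i$, and its last vertex gets $z_j+\lambda z_i$.
\item For a bend, note that one of the two paths of the ear has an interior
vertex, since the graph is simple. The interior of that path gets
$\max(z_1,c\one)$, and the interior of the other gets $z_1$. Their common last
vertex gets $\lambda z_1+\mu\max(z_1,c\one)+\nu\one$.
\end{itemize}
After the final instruction, the rays copy $y_1,\dots,y_k$ to $Y$. Thus $b=a$
on $Y$.

\emph{The contradiction.} The labeling $b$ is feasible on $U\cup Y$ by
construction. By \eqref{eq:shield}, no other neuron has a parent in $U$, so $b$
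is feasible everywhere. It agrees with $a$ on the inputs and outputs. The
vertex $h$ copies $g$, and its label is used only by its successor on $R_1$. We
may delete all other arcs at $h$ and suppress it. This contradicts the
minimality of $(H,a)$.
\end{proof}

\subsection{Algorithms}

\begin{theorem}[Polynomial time for few examples and outputs]
\label{thm:alg}
\NNT{} is in $\mathrm{XP}$ parameterized by $m+\omega$. After $B=B(m,\omega)$
has been computed, it can be decided in time $|I|^{O(mB)}$, for arbitrary
architectures and input dimensions.
\end{theorem}

\begin{proof}
Choose at most $B$ neurons of $G$, including all outputs. For each, choose at
most $m$ parents among the inputs and the chosen hidden vertices. This gives
$|I|^{O(mB)}$ candidate graphs $H$, of which we keep the acyclic ones. Whether
$H$ is a pattern of $G$ is a disjoint-paths problem with at most $mB$ paths,
which takes time $|I|^{O(mB)}$ \citep{fhw}.

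For each pattern, introduce a variable for every weight and bias and for the
value of every neuron on every example. There are $O(mB)$ variables. The
equation $a=\relu(z)$ is equivalent to $a\ge0$, $a\ge z$ and $a(a-z)=0$.
Training $H$ is thus a system of $O(mB)$ constraints of degree at most three,
which we decide by \citep{renegar}. Accept if one of these systems is solvable.
This is sound because $G$ attains the predictions of its patterns, and it is
complete by Theorem~\ref{thm:witness}.
\end{proof}

Since Theorem~\ref{thm:witness} preserves the predictions themselves, the same
algorithm handles ReLUs at the outputs, the absolute loss, and the number of
wrongly predicted examples.

\begin{corollary}[Finitely many kinds of architecture]
\label{cor:types}
For fixed $m$, $\alpha$ and $\omega$, the architectures fall into finitely many
classes such that members of one class attain the same predictions on every
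list of $m$ input vectors. Moreover, \NNT{} is $\mathrm{FPT}$ parameterized by
$m+\alpha+\omega+\tw(G)$, where $\tw(G)$ is the treewidth of the underlying
undirected graph.
\end{corollary}

\begin{proof}
Up to renaming hidden vertices, there are finitely many architectures with
$\alpha$ inputs, $\omega$ outputs and at most $B(m,\omega)$ neurons. Classify
$G$ by which of them are its patterns. Containing a subdivision of a fixed
digraph with prescribed terminals is expressible in monadic second-order logic
with arc sets. So Courcelle's theorem \citep[Chapter~7]{cygan} determines the
class of $G$ in FPT time. Each of the boundedly many patterns is then trained
in FPT time by \citep{renegar}.
\end{proof}

\section{One Output: W[1]-Hardness}

\begin{theorem}[Hardness with one output]
\label{thm:w1}
\NNT{} is $\Wone$-hard parameterized by $m+\alpha$, even for $\omega=1$ and
$\ell=0$.
\end{theorem}

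We construct the architecture from two kinds of paths. Selectors make choices,
and readers compare them. Write $\clip(t;L,U)=\min(\max(t,L),U)$ for $L\le U$,
allowing infinite bounds. We view labels as functions of the example.

\subsection{Selectors and Readers}

A \emph{selector} is a path of hidden vertices that starts at its own input $x$
and has no other entering arcs. The input takes values in $[9]$. By induction,
the label of each selector vertex is an affine function of
$\clip(x;\theta,\theta')$, where the intervals $[\theta,\theta']$ are nested and
shrink along the path. A vertex with label $f(x)$ \emph{has a kink at}
$s\in\{2,4,6,8\}$ if its second difference $f(s-1)-2f(s)+f(s+1)$ is nonzero.

\begin{lemma}[Order of kinks]
\label{lem:selector}
Suppose the last vertex of a selector has a kink at $8$. Then its vertices with
kinks at $2$, $4$ and $6$ occur in this order: for $s<s'$ in $\{2,4,6\}$, every
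vertex with a kink at $s$ precedes every vertex with a kink at $s'$.
\end{lemma}

\begin{proof}
A kink at $s$ requires $\theta$ or $\theta'$ to lie in $(s-1,s+1)$. Hence
$\theta'>7$ at the last vertex, and therefore at every vertex. A kink at
$s\le6$ now requires $\theta\in(s-1,s+1)$, and $\theta$ never decreases along
the path.
\end{proof}

A \emph{reader} is specified by two different selectors $S,S'$ with inputs
$x,x'$, by numbers $s,s'\in\{2,4,6,8\}$, and by a list of vertices of $S$ and
$S'$. Repeat each entry of the list twice in succession, obtaining
$u_1,\dots,u_n$. The reader is a path of hidden vertices $r_1,\dots,r_n$ that
starts at its own input $y$, together with the arcs $u_ir_i$. The input $y$
takes values in $\{-17,\dots,17\}$. With $P=\relu(x-s)$ and $Q=\relu(x'-s')$,
the \emph{target} of the reader is
\begin{equation}
\label{eq:target}
\min\bigl(\max(y+P,-2)-2P-Q,\ 2\bigr)=\clip(y;\,-2-P,\ 2+P+Q)-P-Q.
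\end{equation}

Given a collection of selectors and readers, add one output whose parents are
the last vertices of the readers. Take one example for every combination of
input values, and let its desired output be the sum of the readers' targets.

\begin{lemma}[Readers enforce an order]
\label{lem:reader}
In an exact fit, the list of each reader contains a vertex of $S$ with a kink
at $s$ and, later, a vertex of $S'$ with a kink at $s'$.
\end{lemma}

\begin{proof}
The desired output depends on $y$, so all coefficients along the reader,
including that of $y$, are nonzero. After rescaling, \eqref{eq:path} holds with
$a_{r_0}=y$. Here $g_i$ is an affine function of the label of $u_i$, so each
$T_i$ is a function of $x$ plus a function of $x'$.

Fix all inputs except $y$. A composition of scalar maxima and minima is either
constant or equal to $\clip(\,\cdot\,;L,U)$, where $L$ is the largest threshold
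of a maximum, $U$ is the smallest threshold of a minimum, and $L<U$. This
follows by induction on the number of steps. As a function of $y$, the output
is therefore $\rho\clip(y;L,U)$ plus a constant, for some $\rho\ne0$. Its
increment from $y$ to $y+1$ is $\rho$ times the length of $[y,y+1]\cap[L,U]$.

By \eqref{eq:target}, this increment is $1$ for $-2-P\le y<2+P+Q$ and is $0$
for the other $y\in\{-17,\dots,16\}$. There are at least four consecutive
nonzero increments, so an inner one has length one, and $\rho=1$. Since
$P,Q\le7$, there is a zero increment on each side. Hence, for all
$x,x'\in[9]$,
\[
\max\{T_i:\operatorname{op}_i=\max\}=-2-P,\qquad
\min\{T_i:\operatorname{op}_i=\min\}=2+P+Q.
\]

Let $\delta(i)$ be the second difference of $T_i$ in $x$ at $s$, and let
$\delta'(i)$ be its second difference in $x'$ at $s'$. At $(x,x')=(s,s')$, let
the maximum be attained by $T_p$ and the minimum by $T_q$. Comparing with the
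four neighboring points gives
\[
\delta(p)\le-1,\qquad\delta'(p)\le0,\qquad\delta(q)\ge1,\qquad\delta'(q)\ge1.
\]
Starting from zero, $\delta(i)$ changes only when $u_i\in S$ has a kink at $s$,
and $\delta'(i)$ changes only when $u_i\in S'$ has a kink at $s'$. As
$\delta(p)$ and $\delta(q)$ are both nonzero, the first event occurs for some
$i\le\min(p,q)$. As $\delta'(p)\ne\delta'(q)$, the second occurs for some
$i>\min(p,q)$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
We reduce from \textsc{Clique}, which is $\Wone$-hard parameterized by the
clique size $k$ \citep{cygan}. Number the vertices of the graph. Introduce $k$
variables ranging over its vertices and, for each two of them, a variable
ranging over its ordered edges. Require the two ends of each edge variable to
equal the corresponding vertex variables, and write each equality as two
inequalities. After numbering the domains, we have $O(k^2)$ variables
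$p_i\in[n_i]$ and $O(k^2)$ constraints $f(p_i)\le f'(p_j)$, with $i\ne j$ and
explicitly given integer-valued functions $f,f'$. They are satisfiable exactly
when the graph has a $k$-clique.

\emph{Construction.} For each variable $p_i$, take two selectors $S_i,S_i'$.
Each has $n_i$ \emph{blocks} of three consecutive vertices, followed by one
last vertex. Let $\mathcal R(S,s,f;S',s',f')$ be the reader whose list contains
all block vertices of $S$ and $S'$, sorted by key. A vertex in block $p$ has
key $f(p)$ if it lies in $S$ and key $f'(p)$ if it lies in $S'$. Among equal
keys, vertices of $S$ come first. Use the following readers:
\begin{enumerate}[label=(\roman*),nosep]
\item for each $i$, a reader with $s=s'=8$ that lists the last vertex of $S_i$
and then that of $S_i'$;
\item for each $i$, the readers
$\mathcal R(S_i,6,\mathrm{id};S_i',2,\mathrm{id})$ and
$\mathcal R(S_i',6,\mathrm{id};S_i,2,\mathrm{id})$;
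\item for each constraint $f(p_i)\le f'(p_j)$, the reader
$\mathcal R(S_i,4,f;S_j,4,f')$.
\end{enumerate}
The architecture has polynomial size, with $\alpha=O(k^2)$ and $m=2^{O(k^2)}$.
The construction therefore meets the time and parameter bounds of a
parameterized reduction.

\emph{From a solution to a fit.} In $S_i$ and $S_i'$, label the three vertices
of block $p_i$ by $\max(x,2)$, $\max(x,4)$ and $\max(x,6)$, where $x$ is the
input of the selector. Label the last vertex by $\max(x,8)$, and let all other
vertices copy. Every reader then lists a vertex with label $P+s$ before a
vertex with label $Q+s'$. At the two occurrences of the former, it computes
$\max(y+P,-2)$ and then subtracts $2P$. At the first occurrence of the latter,
it subtracts $Q$ and takes the minimum with $2$. Everywhere else it copies.
This produces \eqref{eq:target}, and the output adds the results.

\emph{From a fit to a solution.} By Lemma~\ref{lem:reader} and the readers~(i),
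Lemma~\ref{lem:selector} applies to all selectors. The readers~(ii) give blocks
$q_2,q_6$ of $S_i$ and $q_2',q_6'$ of $S_i'$ that contain kinks at the indicated
points and satisfy $q_6\le q_2'$ and $q_6'\le q_2$. With
Lemma~\ref{lem:selector},
\[
q_2\le q_6\le q_2'\le q_6'\le q_2.
\]
Let $p_i$ be this common block. By Lemma~\ref{lem:selector} again, every vertex
of $S_i$ with a kink at $4$ lies in block $p_i$. The readers~(iii) now show
that all constraints hold.
\end{proof}

\section{Many Outputs: \texorpdfstring{$\ER$}{ER}-Completeness on Four Examples}

When the number of outputs is unbounded, each output can test an incidence
between points of the plane. This permits a von Staudt construction of addition
and multiplication.

\begin{theorem}[Four examples]
\label{thm:er}
\NNT{} is $\ER$-complete, even for $m=4$, $\alpha=3$, $\ell=0$ and layered
architectures with one hidden layer.
\end{theorem}

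\begin{proof}
Membership follows from the constraint system in the proof of
Theorem~\ref{thm:alg}, written for $G$ itself.

For hardness, start with a system of quadratic equations. Write each variable
as a difference of two new variables, move negative terms to the other side,
and add $1$ to both sides. Evaluate each side from $1$ and the variables by
additions and multiplications, with a variable for each intermediate result.
Replace each $xy=z$ by $z+x=z'$ and $z'=x(y+1)$, with $z'$ new. We obtain an
equivalent system of polynomial size with equations of the forms
\[
x=1,\qquad x+y=z,\qquad z=x(y+1).
\]
If it is solvable, it has a solution in positive numbers, since both terms of
each difference can be chosen positive.

Let the four input vectors be the unit vectors $e_1,e_2,e_3\in\R^3$ and $0$.
Identify labels modulo $\one$ with $\R^3$ by subtracting the fourth entry from
the other three. Every hidden vertex has all three inputs as parents, so its
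label is arbitrary. An output with desired values $(\tau,0)$ can be fitted
exactly when $\tau\in\R^3$ lies in the span of the labels of its parents. We
write this constraint as $\tau\in\langle\cdots\rangle$. Only the lines spanned
by the labels matter.

Two outputs with one parent each force two hidden vertices to span $e_1$ and
$e_2$, and we denote these vertices by $e_1,e_2$. For each variable $x$, take
hidden vertices $P_x,Q_x$ with the constraints
\[
e_3\in\langle P_x,e_1\rangle,\qquad e_3\in\langle Q_x,e_2\rangle,\qquad
(1,-1,0)\in\langle P_x,Q_x\rangle.
\]
Up to scaling, these say exactly that $P_x=(x,0,1)$ and $Q_x=(0,x,1)$ for a real
number $x\ne0$. For each ordered pair $(x,y)$ of variables, take a hidden
vertex $R_{xy}$ with
\[
e_3\in\langle R_{xy},e_1,e_2\rangle,\qquad e_2\in\langle R_{xy},P_x\rangle,\qquad
e_1\in\langle R_{xy},Q_y\rangle.
\]
These say exactly that $R_{xy}=(x,y,1)$ up to scaling. For nonzero values, the
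three forms of equation are respectively equivalent to
\[
(1,0,1)\in\langle P_x\rangle,\qquad
(1,-1,0)\in\langle R_{xy},P_z\rangle,\qquad
(-1,0,1)\in\langle Q_x,R_{yz}\rangle.
\]
For example, $(1-\mu)(0,x,1)+\mu(y,z,1)=(-1,0,1)$ means that $\mu=-1/y$ and
$z=x(y+1)$. With one output per constraint, an exact fit exists if and only if
the system has a solution in nonzero numbers. This holds if and only if it has
a real solution.
\end{proof}

\section{Discussion and Open Problems}

With few examples and outputs, a ReLU network needs only a bounded amount of
computation, and the rest of its architecture serves as wiring. Training then
amounts to locating a bounded pattern. We close with four questions.
\begin{enumerate}
\item \emph{The size of witnesses.} How fast must $B(m,\omega)$ grow? Is there
an elementary bound?
\item \emph{Layered architectures.} Theorem~\ref{thm:alg} covers them, but the
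readers in Theorem~\ref{thm:w1} use skip connections. Subdividing those arcs
adds ReLUs and invalidates Lemma~\ref{lem:reader}. Is training on layered
architectures FPT in $m+\alpha+\omega$? For binary weights it is $\Wone$-hard
\citep{jgc}.
\item \emph{Bounded weights.} Lemmas~\ref{lem:bend} and~\ref{lem:machine} use
large slopes. What is the complexity for fixed $m$ and $\omega$ under a norm
constraint?
\item \emph{Other activations.} Theorem~\ref{thm:witness} fails for leaky ReLUs
(Proposition~\ref{prop:leaky}). Does Theorem~\ref{thm:alg} still hold for them?
\end{enumerate}

\appendix
\section{Supplementary Result: Leaky ReLUs}

\begin{proposition}[No bounded witnesses for leaky ReLUs]
\label{prop:leaky}
Let the activation be $z\mapsto\max(z,\gamma z)$ for a fixed $0<\gamma<1$. For
every $n$, the path with one input, $n$ hidden vertices and one output fits
three examples that none of its proper patterns fits.
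\end{proposition}

\begin{proof}
Take inputs $-1,0,1$ and desired outputs $-\gamma^n,0,1$. Unit weights and zero
biases fit them. In any exact fit all weights on the path are nonzero, so every
vertex takes three strictly monotone values. An invertible affine map preserves
the ratio of the two consecutive gaps. The activation multiplies each gap by a
factor in $[\gamma,1]$, so it changes their ratio by a factor of at most
$1/\gamma$. The ratio must go from $1$ to $\gamma^{-n}$, which requires $n$
hidden vertices. A proper pattern either has fewer or disconnects the input
from the output.
\end{proof}

\end{document}
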